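\documentclass[10pt]{article}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{palatino,amssymb,amsmath,amsthm,enumerate}

\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ds}{\,\mathrm{d}s}

\title{On the Winning Margin in Evolution Strategies:\\ A Short Proof of the Covariance-Hessian Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Shir and Yehudayoff on Evolution Strategies (ESs): on a positive quadratic function, the covariance matrix of the best of $\lambda$ isotropic Gaussian samples is asymptotically a multiple of the inverse Hessian, wherever the sampling is centered.
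We give a short, self-contained proof.
One integration by parts writes the product of the covariance and the Hessian, for every $\lambda\geq 2$, as a multiple of the identity minus an explicit remainder. The remainder is negligible because the winner approaches the optimum.
The proof also identifies the scalar factor as half the expected margin by which the winner beats the runner-up.
The same argument confirms the hypothesis of Shir and Yehudayoff on the $\ell^{th}$-best sample, for all $\ell=o(\lambda)$.
\end{abstract}

\section{Introduction}
Evolution Strategies (ESs) minimize a function by drawing Gaussian search-points and keeping the best of them.
Their modern variants reshape the sampling distribution according to the statistics of the selected points \cite{HO01}.
A traditional explanation of their success is that these statistics reveal the inverse Hessian of the landscape; see Rudolph \cite{Rudolph92}.
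For particular adaptation mechanisms, results of this kind were obtained by Akimoto \cite{Akimoto12}, by Beyer \cite{Beyer14}, and by Glasmachers and Krause \cite{GK20}.

Shir and Yehudayoff showed that selection alone has this effect.
They proved that, on a positive quadratic function, the covariance matrix $\cC$ of the best of $\lambda$ isotropic samples is asymptotically proportional to the inverse of the Hessian $\cH$.
They did so first for sampling about the optimum \cite{SY17}, and then for sampling about an arbitrary point \cite[Theorem~1]{SY20}.

The present note proves the latter theorem, in full generality, by a simpler method.
The idea is to bring in the \textit{winning margin} $\gamma$, the difference between the second-best and the best objective function values.
Suppose that each sample receives its margin if it wins, and nothing otherwise.
This payoff is a continuous function of the sample. Its gradient is minus the gradient of the objective where the sample wins, and zero where it loses.
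Gaussian integration by parts therefore produces the whole matrix $\cC\cH$ at once, and leads to
$$\cC\cH=\tfrac12\,\E[\gamma]\cdot\left(\I+o(1)\right).$$

The tools are classical.
Gaussian integration by parts is known as Stein's lemma \cite{Stein81}.
Liu \cite{Liu94} applied it to covariances involving the minimum of Gaussian variables, and it is used to estimate Hessians from function values (see, e.g., \cite{Zhu21}).
Our calculation also resembles the usual derivation of the equipartition theorem of statistical mechanics, with $\E[\gamma]$ in the role of the temperature.
The remainder is handled by the standard integral for the expected spacing of order statistics \cite{DN03} and by the concentration step of Laplace's method.
Our contribution is the use of the margin as a test function and the exact identity that results, which we have not seen elsewhere.

Section~\ref{sec:problem} fixes the model, reviews the earlier arguments and records two elementary facts.
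Section~\ref{sec:inverse} contains the proof, and Section~\ref{sec:validation} checks it on a solvable example.
Section~\ref{sec:discussion} compares the proofs and states an extension to $(\mu,\lambda)$-selection, which is proved in Appendix~\ref{sec:appendix}.

\section{Statistical Learning from the Winners}\label{sec:problem}
Our guiding \textit{question} is this:
\begin{quote}
Can the product of the winner's covariance matrix and the Hessian be computed directly, without first finding the distribution of the winner?
\end{quote}

\subsection{The Model}
The model is that of \cite{SY20}. The objective function on $\R^n$ is
$$J(\vec{x})=(\vec{x}-\vec{x}^{*})^T\,\cH\,(\vec{x}-\vec{x}^{*}).$$
The symmetric matrix $\cH$, called the Hessian, is invertible, and $J$ is minimized at $\vec{x}^{*}$; equivalently, $\cH$ is positive definite.
The offspring $\vec{x}_1,\ldots,\vec{x}_\lambda$ are independent samples of $\mathcal{N}(\vec{x}_0,\I)$, where $\vec{x}_0\in\R^n$ is fixed and $\lambda\geq2$.
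Level sets of $J$ have measure zero, so almost surely there are no ties.

The \textit{winner} $\vec{y}$ is the offspring with the least value of $J$. Its expectation and covariance are
$$\cE=\E[\vec{y}],\qquad \cC=\E\left[(\vec{y}-\cE)(\vec{y}-\cE)^T\right].$$
We write $\omega=J(\vec{y})$ for the best value, $\omega'$ for the second-best value, and
$$\gamma=\omega'-\omega>0$$
for the \textit{winning margin}.
Both $\|\vec{y}\|$ and $\omega'$ are bounded by polynomials in the norms of the offspring, so all expectations below are finite.

A translation changes neither $\cC$ nor $\cH$. \textbf{We therefore place the optimum at the origin, $\vec{x}^{*}=\vec{0}$, and leave $\vec{x}_0$ arbitrary.} Thus $\nabla J(\vec{x})=2\cH\vec{x}$.

\subsection{Previous Results: Symmetry near the Optimum}\label{sec:previous}
The closest earlier arguments rest on the approximate symmetry of the selected points about the optimum. None of their results is used below.
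\begin{enumerate}[(i)]
\item Shir and Yehudayoff \cite{SY20} derive the density of $\vec{y}$, reduce to a diagonal Hessian, and change variables to make the level sets spherical. They split the integrals at a threshold depending on $\lambda$ and bound the variance from below. They then estimate the mean, the diagonal entries and the off-diagonal entries in turn, through a chain of eighteen error terms. We know of no other published proof of their theorem.
\item After this change of variables, the winner is the nearest neighbor of the optimum. For densities with bounded support, Abadie and Imbens \cite{AI06} find the limit law of the nearest-neighbor displacement, magnified by $\lambda^{1/n}$, and the asymptotics of its moments. Applying that route here requires an additional tail estimate, uniform in $\lambda$, for the magnified vector.
\item Meunier et al.\ \cite{MLCT21} bound the regret of the average of the $\mu$ best uniform samples from a ball. They condition on the $(\mu+1)^{st}$ value and compare its sublevel set with ellipsoids. We similarly freeze the best value among the competitors of a sample.
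\end{enumerate}

\subsection{Two Elementary Facts}
First, let $\vec{x}\sim\mathcal{N}(\vec{x}_0,\I)$, and let $f:\R^n\to\R^n$ be Lipschitz and compactly supported, with Jacobian matrix $Df=(\partial_jf_i)_{ij}$. Then
\begin{equation}\label{eq:stein}
\E\left[f(\vec{x})\,(\vec{x}-\vec{x}_0)^T\right]=\E\left[Df(\vec{x})\right].
\end{equation}
Indeed, the density $\varphi$ of $\vec{x}$ satisfies $\partial_j\varphi=-(\vec{x}-\vec{x}_0)_j\,\varphi$, so entry $(i,j)$ of \eqref{eq:stein} is the ordinary integration by parts $-\int f_i\,\partial_j\varphi=\int\varphi\,\partial_jf_i$.

Second, for $s\geq0$ let
$$Q(s)=\prob\left[J(\vec{x})>s\right],\qquad F(s)=1-Q(s).$$
The function $Q$ is strictly decreasing, because each shell $\{s<J<t\}$ with $0\leq s<t$ is open and nonempty. In particular, $0<Q(s)<1$ for $s>0$.
Both $Q(s)$ and $sQ(s)$ are integrable on $(0,\infty)$, their integrals being $\E[J(\vec{x})]$ and $\frac12\E[J(\vec{x})^2]$.

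\section{The Inverse Relation}\label{sec:inverse}

\textbf{The first step is an exact identity:}

\begin{prp}\label{prp:identity}
For every $\lambda\geq2$,
\begin{equation}\label{eq:identity}
\boxed{\;2\,\cC\cH=\E[\gamma]\,\I-\E\left[\gamma\,(\vec{y}-\cE)(\vec{y}-\vec{x}_0)^T\right].\;}
\end{equation}
\end{prp}

\begin{proof}
Condition on all offspring except $\vec{x}_k$, and let $t=\min_{j\neq k}J(\vec{x}_j)$. Apply \eqref{eq:stein} to $\vec{x}_k$ and to the compactly supported Lipschitz map
$$f(\vec{x})=\max\{t-J(\vec{x}),0\}\cdot(\vec{x}-\cE).$$
If $J(\vec{x}_k)>t$, then $\vec{x}_k$ loses, and both $f$ and $Df$ vanish at $\vec{x}_k$.
If $J(\vec{x}_k)<t$, then $\vec{x}_k=\vec{y}$ and $t-J(\vec{x}_k)=\gamma$, so
$$f(\vec{x}_k)=\gamma\,(\vec{y}-\cE),\qquad Df(\vec{x}_k)=\gamma\,\I-2\,(\vec{y}-\cE)\,\vec{y}^{\,T}\cH .$$
Average over the other offspring and sum over $k$. Since exactly one offspring wins,
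$$\E\left[\gamma\,(\vec{y}-\cE)(\vec{y}-\vec{x}_0)^T\right]=\E[\gamma]\,\I-2\,\E\left[(\vec{y}-\cE)\,\vec{y}^{\,T}\right]\cH .$$
The last expectation equals $\cC$.
\end{proof}

\medskip

\textbf{The second step is that the winner approaches the optimum, even when weighted by its margin:}

\begin{prp}\label{prp:limit}
As $\lambda\to\infty$, both $\E[\omega]$ and $\E[\gamma\omega]/\E[\gamma]$ tend to zero.
\end{prp}

\begin{proof}
By dominated convergence, $\E[\omega]=\int_0^\infty Q^\lambda\ds\to0$.

Next, $\gamma=\int_\omega^{\omega'}\!\ds$ and $\gamma\omega\leq\int_\omega^{\omega'}s\ds$.
The event $\omega\leq s<\omega'$ says that exactly one offspring has value at most $s$, so its probability is $\lambda F(s)Q(s)^{\lambda-1}$.
Hence, for every $\eps>0$,
\begin{equation}\label{eq:ratio}
\frac{\E[\gamma\omega]}{\E[\gamma]}
\;\leq\;\frac{\int_0^\infty s\,FQ^{\lambda-1}\ds}{\int_0^\infty FQ^{\lambda-1}\ds}
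\;\leq\;\eps+\frac{\int_\eps^\infty s\,\big(Q(s)/Q(\eps)\big)^{\lambda-1}\ds}{\int_0^\eps F\ds}.
\end{equation}
For the second inequality, split the numerator at $\eps$ and note that the denominator is at least $Q(\eps)^{\lambda-1}\int_0^\eps F\ds$.
In the last numerator, the integrand tends to zero for each $s>\eps$ and is dominated by $sQ(s)/Q(\eps)$.
The right-hand side thus tends to $\eps$, which was arbitrary.
\end{proof}

\medskip

\textbf{Together, the two steps give the theorem:}

\medskip

\noindent\fbox{\parbox{0.97\textwidth}{%
\begin{thm}[Shir and Yehudayoff \cite{SY20}]\label{thm:main}
For every positive definite $\cH$, every optimum $\vec{x}^{*}$ and every sampling point $\vec{x}_0$, there are scalars $\alpha=\alpha(\lambda)>0$ with
$$\lim_{\lambda\to\infty}\alpha\,\cC\cH=\I .$$
\end{thm}}}

\medskip

As in \cite{SY20}, the scalar may depend on $\cH$ and on $\vec{x}_0-\vec{x}^{*}$. We show that $\alpha=2/\E[\gamma]$ works.

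\begin{proof}
Let $\Delta>0$ be the least eigenvalue of $\cH$, so that $\|\vec{y}\|^2\leq\omega/\Delta$. By Proposition~\ref{prp:limit},
$$\|\cE\|^2\leq\E\left[\|\vec{y}\|^2\right]\to0\qquad\text{and}\qquad\rho:=\sqrt{\frac{\E\left[\gamma\|\vec{y}\|^2\right]}{\E[\gamma]}}\to0 .$$
Divide \eqref{eq:identity} by $\E[\gamma]$ and take operator norms. Since $\E[\gamma\|\vec{y}\|]\leq\rho\,\E[\gamma]$ by Cauchy--Schwarz,
\[
\left\|\alpha\,\cC\cH-\I\right\|
\leq\frac{\E\big[\gamma\,(\|\vec{y}\|+\|\cE\|)\,(\|\vec{y}\|+\|\vec{x}_0\|)\big]}{\E[\gamma]}
\leq(\rho+\|\cE\|)\,(\rho+\|\vec{x}_0\|)\to0 .\qedhere
\]
\end{proof}

\section{Analytical Validation}\label{sec:validation}
Simulations of Theorem~\ref{thm:main} are reported in \cite{SY20}. Here we check the constants of \eqref{eq:identity} in a case where every term has a closed form.

Let $n=2$, $\cH=\I$ and $\vec{x}_0=\vec{0}$. The objective function values are then exponential with mean $2$, so $\E[\omega]=2/\lambda$.
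Rotational symmetry gives $\cE=\vec{0}$ and $\cC=\I/\lambda$.
By lack of memory, $\gamma$ is independent of $\vec{y}$ and has mean $2/(\lambda-1)$.
The right-hand side of \eqref{eq:identity} is therefore
$$\frac{2}{\lambda-1}\left(1-\frac1\lambda\right)\I=\frac2\lambda\,\I,$$
which is indeed $2\,\cC\cH$. In this example $\alpha=\lambda-1$ and $\alpha\,\cC\cH=(1-1/\lambda)\,\I$.

\section{Discussion}\label{sec:discussion}
The difficulty in Theorem~\ref{thm:main} is that $\cC$ itself tends to zero.
An argument by approximate symmetry has to control the mean, the anisotropy and the tails of the winner relative to this vanishing scale.
In \eqref{eq:identity}, the main term and the remainder carry the same factor $\gamma$, so it is enough that the winner converges to the optimum, at any rate.
What is left of the near/far splitting of \cite{SY20} is the single scalar estimate \eqref{eq:ratio}.
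The proof needs no density of the winner, no diagonalization, no variance lower bound and no distinction between entries.
In contrast to the nearest-neighbor route of Section~\ref{sec:previous}, it also needs no rescaling, no small-ball asymptotics and no limit law.

The proof gives a meaning to the scalar $\alpha$, which the experiments of \cite{SY20} treat as unknown.
Inverting the relation $\alpha\,\cC\to\cH^{-1}$ yields
$$\cH=\lim_{\lambda\to\infty}\tfrac12\,\E[\gamma]\;\cC^{-1}.$$
Recording the margins along with the winners thus determines, in the limit, the scale of the Hessian as well as its shape.
We make no claim that the population-sizes needed for this are practical.

\subsection*{An Extension: Lower-Ranked Winners in $(\mu,\lambda)$-Selection}
Let $\vec{y}_{\ell:\lambda}$ be the $\ell^{th}$-best offspring, $\omega_{\ell:\lambda}$ its value, and $\cC^{(\ell:\lambda)}$ its covariance matrix.
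Shir and Yehudayoff hypothesized, with numerical support, that the inverse relation persists for $\cC^{(\ell:\lambda)}$ when $\ell\ll\lambda$ \cite[Section~5]{SY20}.
This follows by using the margin $\gamma_\ell=\omega_{\ell+1:\lambda}-\omega_{\ell:\lambda}$ in place of $\gamma$.

\begin{thm}\label{thm:ell}
In the setting of Theorem~\ref{thm:main}, let $\ell=\ell(\lambda)\geq1$ satisfy $\ell/\lambda\to0$. Then
$$\lim_{\lambda\to\infty}\frac{2}{\ell\,\E[\gamma_\ell]}\;\cC^{(\ell:\lambda)}\,\cH=\I .$$
\end{thm}

\begin{thebibliography}{99}
\small
\bibitem{HO01} N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \textit{Evolutionary Computation}, 9(2):159--195, 2001.
\bibitem{Rudolph92} G.~Rudolph. On correlated mutations in evolution strategies. In \textit{Parallel Problem Solving from Nature II}, pages 105--114, 1992.
\bibitem{Akimoto12} Y.~Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In \textit{Proc.\ GECCO}, 2012.
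\bibitem{Beyer14} H.-G.~Beyer. Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. \textit{Evolutionary Computation}, 22(4):679--709, 2014.
\bibitem{GK20} T.~Glasmachers and O.~Krause. Convergence analysis of the Hessian Estimation Evolution Strategy. arXiv:2009.02732, 2020.
\bibitem{SY17} O.~M.~Shir and A.~Yehudayoff. On the statistical learning ability of evolution strategies. In \textit{Proc.\ FOGA}, 2017.
\bibitem{SY20} O.~M.~Shir and A.~Yehudayoff. On the covariance-Hessian relation in evolution strategies. \textit{Theoretical Computer Science}, 801:157--174, 2020. arXiv:1806.03674.
\bibitem{Stein81} C.~M.~Stein. Estimation of the mean of a multivariate normal distribution. \textit{Annals of Statistics}, 9(6):1135--1151, 1981.
\bibitem{Liu94} J.~S.~Liu. Siegel's formula via Stein's identities. \textit{Statistics \& Probability Letters}, 21(3):247--251, 1994.
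\bibitem{Zhu21} J.~Zhu. Hessian estimation via Stein's identity in black-box problems. arXiv:2104.01317, 2021.
\bibitem{DN03} H.~A.~David and H.~N.~Nagaraja. \textit{Order Statistics}. Wiley, third edition, 2003.
\bibitem{AI06} A.~Abadie and G.~W.~Imbens. Large sample properties of matching estimators for average treatment effects. \textit{Econometrica}, 74(1):235--267, 2006.
\bibitem{MLCT21} L.~Meunier, I.~Legheraba, Y.~Chevaleyre and O.~Teytaud. Asymptotic convergence rates for averaging strategies. In \textit{Proc.\ FOGA}, 2021. arXiv:2108.04707.
\end{thebibliography}

\appendix

\section{The $\ell^{th}$ Winner}\label{sec:appendix}
This appendix proves Theorem~\ref{thm:ell}; it plays no part in the proof of Theorem~\ref{thm:main}.
We keep $\vec{x}^{*}=\vec{0}$, take $\lambda$ large enough that $\lambda\geq2\ell$, and now write $\cE=\E[\vec{y}_{\ell:\lambda}]$.

Condition on all offspring except $\vec{x}_k$. Let $t_1<\cdots<t_{\lambda-1}$ be their values, put $t_0=0$, and apply \eqref{eq:stein} to $f(\vec{x})=w(\vec{x})\,(\vec{x}-\cE)$, where
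$$w(\vec{x})=\max\big\{t_\ell-\max\{J(\vec{x}),t_{\ell-1}\},\;0\big\}.$$
The value $w(\vec{x}_k)$ is $\gamma_\ell$ if $\vec{x}_k$ has rank at most $\ell$, and zero otherwise.
The gradient $\nabla w(\vec{x}_k)$ is $-2\cH\vec{x}_k$ if $\vec{x}_k$ has rank exactly $\ell$, and zero otherwise.
Averaging and summing over $k$ gives
\begin{equation}\label{eq:identity-ell}
2\,\cC^{(\ell:\lambda)}\cH=\ell\,\E[\gamma_\ell]\,\I-\sum_{j=1}^{\ell}\E\left[\gamma_\ell\,(\vec{y}_{j:\lambda}-\cE)(\vec{y}_{j:\lambda}-\vec{x}_0)^T\right].
\end{equation}
For $j\leq\ell$ we have $\|\vec{y}_{j:\lambda}\|^2\leq\omega_{\ell:\lambda}/\Delta$.
Divide \eqref{eq:identity-ell} by $\ell\,\E[\gamma_\ell]$ and bound each summand as in the proof of Theorem~\ref{thm:main}.
It then suffices to show that $\E[\omega_{\ell:\lambda}]$ and $\E[\gamma_\ell\,\omega_{\ell:\lambda}]/\E[\gamma_\ell]$ tend to zero.

For the first limit, form $2\ell$ disjoint groups of $m=\lfloor\lambda/(2\ell)\rfloor$ offspring each.
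Fewer than $\ell$ offspring have a value below $\omega_{\ell:\lambda}$, so the group minima add up to at least $\ell\,\omega_{\ell:\lambda}$.
Hence $\E[\omega_{\ell:\lambda}]\leq2\int_0^\infty Q^m\ds$, which tends to zero because $m\to\infty$.

For the second limit, the event $\omega_{\ell:\lambda}\leq s<\omega_{\ell+1:\lambda}$ has probability $\binom{\lambda}{\ell}F(s)^\ell Q(s)^{\lambda-\ell}$.
Argue as in \eqref{eq:ratio}, but split the numerator at $3\eps$ and bound the denominator from below by its part over $[\eps,2\eps]$:
$$\frac{\E[\gamma_\ell\,\omega_{\ell:\lambda}]}{\E[\gamma_\ell]}
\leq\frac{\int_0^\infty s\,F^\ell Q^{\lambda-\ell}\ds}{\int_0^\infty F^\ell Q^{\lambda-\ell}\ds}
\leq3\eps+\frac{Q(3\eps)^{\lambda-\ell-1}\int_0^\infty s\,Q\ds}{\eps\,F(\eps)^\ell\,Q(2\eps)^{\lambda-\ell}} .$$
Since $\ell/\lambda\to0$, the $\lambda^{th}$ root of the last fraction tends to $Q(3\eps)/Q(2\eps)<1$. The fraction therefore tends to zero, and $\eps>0$ was arbitrary. \qed

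\end{document}
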